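# A Transport Lower Bound on Wyner's Common Information That Is Tight for Shuffled Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive a lower bound on Wyner's common information of $n$ random variables, discrete or continuous, in the form of an optimal transport problem. The bound is tight when the variables are independent samples listed in an independent random order, whatever the distributions of the samples and of the order. The common information then equals the mutual information between the variables and the order. Consequently, if a bit sequence with any distribution is sent twice, independently, over the same memoryless binary-input symmetric channel, the input is an optimal common variable for the two outputs. For $n$ bits we obtain a closed formula in terms of the zeros of the generating polynomial of their sum. It holds for all exchangeable distributions for which these zeros are real, and on a nonempty open set of distributions. The vector form of the bound also implies the Gaussian lower bound of Sula and Gastpar.

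## I. Introduction

Dependence among random variables is commonly explained by a hidden variable. Wyner's common information [1], extended to several variables in [2], asks for the cheapest explanation. Say that $U$ *splits* $X=(X_1,\dots,X_n)$ if the components are conditionally independent given $U$. Then

$$C(X)=\inf_{U\text{ splits }X} I(X;U). \tag{1}$$

For finite alphabets, this is the least common rate in a Gray–Wyner network operated at minimal total rate. It is also the least rate of shared randomness with which separate processors can simulate $X$.

Any hidden variable gives an upper bound, and the difficulty is to rule out all the others. A dual characterization is available [3], [4], but computing $C$ is NP-hard [5]. Exact values are known for certain finite sources [1], [3], [6], [7] and for Gaussian pairs [2]; see the survey [8].

Our starting point is the work of Sula and Gastpar [9]. For a pair with a density, unit variances and correlation $\rho$, they proved

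$$C(X;Y)\ge h(X,Y)-\log\big(2\pi e(1-|\rho|)\big). \tag{2}$$

Equality holds when $X$ and $Y$ are one signal plus i.i.d. Gaussian noises, a case first solved by Yang and Chen [10]. The signal itself is then optimal in (1). The same was known for a bit observed through identical binary symmetric channels [1], [2], [3]. Each of these results concerns one particular kind of noise. Already for two correlated bits in Gaussian noise, the bounds in [9] leave a gap. Vectors with dependent coordinates are also left open there.

In this paper, we identify a structure under which the hidden variable is optimal for *every* kind of noise. If a random sequence of fixed composition is sent over any memoryless channel, then the input is an optimal common variable for the output symbols. For two symbols and a finite input alphabet, no other input has this property.

The result follows from a new general lower bound. We write entropy as an integral of logarithms of linear functions. A sum of such logarithms is the logarithm of a product, and under conditional independence the mean of this product is determined by the source. Jensen's inequality then gives the bound. The integral representation is classical, and it was used in [11] to study entropy as a function of the elementary symmetric polynomials. To our knowledge, its application to (1) is new.

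We illustrate the bound on binary-input symmetric channels, on the example of [9] with independent noises, on a copula, and on distributions of $n$ bits. We then extend it to dependent vectors and recover (2).

We use the following notation. All alphabets are standard Borel spaces, logarithms are natural, $h_b$ is the binary entropy, and $z^+=\max\{z,0\}$. The total correlation is $T(X)=D(P_X\|\prod_iP_{X_i})$, which for a pair is $I(X;Y)$. If $U$ splits $X$, the chain rule gives

$$I(X;U)+T(X)=\sum_{i=1}^n I(X_i;U). \tag{3}$$

## II. Main Result

First let the alphabets $\mathcal X_i$ be finite. For letters $x_i\in\mathcal X_i$ and numbers $t_i>0$, define

$$g(x,t)=\log\frac{\prod_i\big(t_i+\mathbb P(X_i=x_i)\big)}{\mathbb E\prod_i\big(t_i+\mathbf 1\{X_i=x_i\}\big)}. \tag{4}$$

A *plan* is a measure $\Pi$ on $\prod_i(\mathcal X_i\times(0,\infty))$ whose $i$-th marginal is, for each $i$, at most the product of counting measure and Lebesgue measure. Put

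$$\Lambda(X)=\sup_{\Pi}\int g^+\,d\Pi. \tag{5}$$

This is a linear program of optimal transport type. For general alphabets, $\Lambda(X)$ is the supremum of (5) over all finite quantizations of the individual components. Like $C$ and $T$, it is unchanged by invertible maps of the components.

**Theorem 1.** *Every $X=(X_1,\dots,X_n)$ satisfies*

$$C(X)+T(X)\ge\Lambda(X). \tag{6}$$

Now let the components share one alphabet. Suppose that $W$ splits $X$, and that $X_i$ has a jointly measurable conditional density $k_i(x|w)$ with respect to a σ-finite measure $\mu$. We call $W$ *balanced* if there are measurable functions $\lambda_1,\dots,\lambda_n$ such that, for every $w$ and $\mu$-almost every $x$,

$$\big(k_1(x|w),\dots,k_n(x|w)\big)\ \text{ is a rearrangement of }\ \big(\lambda_1(x),\dots,\lambda_n(x)\big). \tag{7}$$

The rearrangement may depend on both $w$ and $x$. The distribution of $W$ is arbitrary.

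**Theorem 2.** *If $W$ is balanced, then*

$$C(X)=I(X;W)=\Lambda(X)-T(X). \tag{8}$$

*Moreover, every $U$ that attains (1) is balanced with the same functions $\lambda_j$, up to a null set of its values.*

The basic example is the following. Let $Z_j\sim P_j$ be independent. Let $\sigma$ be a random permutation with any distribution, independent of the $Z_j$. We call $X=(Z_{\sigma(1)},\dots,Z_{\sigma(n)})$ a *shuffle* of $P_1,\dots,P_n$.

**Corollary 1.** *Every shuffle satisfies $C(X)=I(X;\sigma)$. For $n=2$, the conditional law of $X$ given any optimal $U$ is almost surely $P_1\otimes P_2$ or $P_2\otimes P_1$.*

The proofs are given in Section V.

**Remark 1.** When the entropies are finite, Corollary 1 reads

$$C(X)=H(Z_{\sigma(1)},\dots,Z_{\sigma(n)})-H(Z_1,\dots,Z_n),$$

and likewise for differential entropies. The common information is exactly the entropy added by shuffling.

**Remark 2.** The output of a memoryless channel whose input has a fixed composition is a shuffle. For pairs, this condition on the input is also necessary, in the following sense. The proof is in Appendix A.

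**Proposition 1.** *Let $W=(W_1,W_2)$ take values in $\mathcal A^2$, with $\mathcal A$ finite. Obtain $X$ and $Y$ by sending $W_1$ and $W_2$ independently over one channel. Then $C(X;Y)=I(X,Y;W)$ for every channel if and only if the unordered pair $\{W_1,W_2\}$ is almost surely constant.*

**Remark 3.** For a pair, put $a=\frac{p(x)}{t_1+p(x)}$ and $b=\frac{p(y)}{t_2+p(y)}$. Then

$$g=-\log\Big(1+ab\Big(\frac{p(x,y)}{p(x)p(y)}-1\Big)\Big).$$

A plan therefore gains from letters that occur together less often than under independence. Since $g\le-\frac12\log(1-a^2)-\frac12\log(1-b^2)$, integration gives $\Lambda\le2\log2$. Thus (6) is informative only for pairs of moderate mutual information. The vector form in Section VI has no such ceiling.

## III. Symmetric Channel Distributions

### A. Exact Value

A channel $K$ with input in $\{\pm1\}$ is *symmetric* if a measurable involution $\iota$ of the output alphabet exchanges $K_1$ and $K_{-1}$. Let $X$ and $Y$ be conditionally independent outputs of such a channel with a common input $W$. Then $(X,\iota Y)$ is a shuffle of $K_1,K_{-1}$. Corollary 1 gives, for every distribution of $W$,

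$$C(X;Y)=I(X,Y;W). \tag{9}$$

For uniform $W$, let $S=\mathbb E[W|X]$, let $S'$ be an independent copy of $S$, and put $m_k=\mathbb E S^{2k}$. The variable $S$ is symmetric. With $\phi(s)=(1+s)\log(1+s)$, we have $I(X;W)=\mathbb E\phi(S)$ and $I(X;Y)=\mathbb E\phi(SS')$. Expanding $\phi$ and using (3), we obtain

$$C(X;Y)=\sum_{k\ge1}\frac{m_k(2-m_k)}{2k(2k-1)}. \tag{10}$$

For the binary symmetric channel, this is Wyner's formula [1].

### B. Example 1

Let $A,B$ be uniform on $\{\pm c\}$ with correlation $r\in[0,1]$. Let $X=A+N$ and $Y=B+N'$, with independent standard Gaussian noises. This is Example 2 of [9] with noise correlation $\hat\rho=0$.

Write $(A,B)=cW(E,E')$, where $W$ is a uniform sign and $E,E'$ are further independent signs of mean $\sqrt r$. By (9),

$$C(X;Y)=h(X,Y)-2h(cE+N). \tag{11}$$

The bound (2) amounts to replacing $cE+N$ in (11) by a Gaussian of the same variance. The upper bound of [9] amounts to replacing it by $N$. Both are therefore strict when $c>0$ and $r<1$.

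### C. Example 2

The Farlie–Gumbel–Morgenstern copula has density $1+\theta(1-2x)(1-2y)$ on $[0,1]^2$. For $0\le\theta\le1$, it arises from the symmetric channel with density $1+w\sqrt\theta(1-2x)$. Hence (10) holds with $m_k=\theta^k/(2k+1)$. At $\theta=1$ the series sums to

$$C(X;Y)=\log2+\frac14-\frac{\pi^2}{16}\approx0.3263 .$$

Here $I(X;Y)\approx0.0600$. The bound (2) is negative for the standardized pair, and it gives $0.3232$ after both marginals are transformed to Gaussians.

### D. Unequal Channels

The bound also controls general mixtures of two product distributions. For probability measures $P,Q$ and $t>0$, put

$$\xi_{P,Q}(t)=\sup_{A}\log\frac{t+P(A)}{t+Q(A)},$$

where the supremum is over events $A$.

**Theorem 3.** *Let $W\in\{0,1\}$ split $(X,Y)$, with conditional laws $K_0\ne K_1$ for $X$ and $L_0\ne L_1$ for $Y$. Then*

$$0\le I(X,Y;W)-C(X;Y)\le\frac18\int_0^\infty\Big[(\xi_{K_1,K_0}-\xi_{L_0,L_1})^2+(\xi_{K_0,K_1}-\xi_{L_1,L_0})^2\Big]dt. \tag{12}$$

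The right side vanishes for a shuffle and is quadratic in the departure from one. The proof is in Appendix B.

## IV. Distributions on $n$ Bits

In this section, $X\in\{0,1\}^n$ and $N=\sum_iX_i$. The polynomial $\mathbb Ez^N$ has only real zeros exactly when

$$\mathbb E z^N=\prod_{j=1}^n(1-p_j+p_jz)\qquad\text{for some }p_j\in[0,1]. \tag{13}$$

**Theorem 4.** *If (13) holds, then*

$$C(X)\ge H(X)-\sum_{j=1}^n h_b(p_j). \tag{14}$$

*Equality holds if and only if $X$ is distributed as a shuffle of the laws $\mathrm{Bern}(p_j)$. In particular, both (13) and equality hold for:*

1. *every exchangeable law for which $\mathbb Ez^N$ has only real zeros;*
2. *every law sufficiently close to one in item 1 whose $p_j$ are distinct and lie in $(0,1)$;*
3. *every pair of bits with nonpositive covariance.*

By item 2, the formula is exact on a set of full dimension $2^n-1$. Item 3 covers all binary pairs after relabeling one bit. Binary pairs were studied in [3], and we claim no novelty for that case.

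*Sampling without replacement.* Draw $n$ balls from an urn with $M$ red and $M'$ blue balls, and let $X_i$ indicate a red ball. The law is exchangeable, and (13) is known to hold [12]. Indeed, a nonreal zero $z$ would give a nonreal zero $s=z/(1-z)$ of the $n$-th derivative of $(s+1)^Ms^{M'}$, contradicting Rolle's theorem. Hence (14) is an equality.

For $M=M'=n$, every sequence has probability at most $2^{1-n}$, so $T(X)\le\log2$. On the other hand, $\sum_j(p_j-\frac12)^2=\frac n4-\operatorname{Var}N\ge\frac{n-1}8$. Pinsker's inequality then gives $C(X)\ge\frac{n-1}4-\log2$.

*Exclusion process.* Run the symmetric exclusion process on a finite graph, starting from independent occupation variables. The state at time $\tau$ is a shuffle of the initial state, by the stirring construction [13]. Its common information is therefore $H(X(\tau))-H(X(0))$.

## V. Proofs of Theorems 1, 2 and 4

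### A. Preliminary

**Lemma 1.** *Let $Q\ge0$ be a random variable with finite mean $p$. Then*

$$\mathbb E\Big[Q\log\frac Qp\Big]=\int_0^\infty\big[\log(t+p)-\mathbb E\log(t+Q)\big]\,dt, \tag{15}$$

*and the integrand is nonnegative.*

*Proof.* Both sides vanish if $p=0$. For $p>0$ and $q\ge0$,

$$\int_0^\infty\Big[\frac{q-p}{t+p}-\log\frac{t+q}{t+p}\Big]dt=q\log\frac qp-q+p, \tag{16}$$

because $-(t+q)\log\frac{t+q}{t+p}$ is an antiderivative. The integrand in (16) is nonnegative. Set $q=Q$, take expectations, and apply Tonelli's theorem. ∎

### B. Proof of Theorem 1

Let $U$ split $X$. By (3), it suffices to show that $\sum_iI(X_i;U)\ge\Lambda(X)$. Quantizing the components preserves the splitting and does not increase $I(X_i;U)$. We may therefore assume finite alphabets.

Put $Q_i(x)=\mathbb P(X_i=x|U)$ and

$$\Delta_i(x,t)=\log\big(t+\mathbb P(X_i=x)\big)-\mathbb E\log\big(t+Q_i(x)\big).$$

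By Lemma 1, $\Delta_i\ge0$ and $\sum_x\int_0^\infty\Delta_i(x,t)\,dt=I(X_i;U)$. Moreover,

$$\log\mathbb E\prod_i\big(t_i+\mathbf 1\{X_i=x_i\}\big)=\log\mathbb E\prod_i\big(t_i+Q_i(x_i)\big)\ge\sum_i\mathbb E\log\big(t_i+Q_i(x_i)\big),$$

where the equality uses conditional independence and the inequality is Jensen's. Hence $g^+(x,t)\le\sum_i\Delta_i(x_i,t_i)$. Integrating against a plan and using the constraint on its marginals gives the claim. ∎

### C. Proof of Theorem 2 and Corollary 1

Replace $\mu$ by the probability measure $\frac1n\sum_j\lambda_j\,\mu$ and rescale the densities. Condition (7) is preserved, and now $0\le k_i\le n$. Thus $I(X_i;W)\le\log n$, and $T(X)$ is finite by (3).

Put $f_i(x)=\mathbb Ek_i(x|W)$ and $R(x,t)=\prod_j(t+\lambda_j(x))$. By (7) and Fubini's theorem, for almost every $x$ we have $\prod_i(t+k_i(x|W))=R(x,t)$ almost surely. Lemma 1 then gives

$$\sum_iI(X_i;W)=\iint\log\frac{\prod_i(t+f_i(x))}{R(x,t)}\,dt\,\mu(dx), \tag{17}$$

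with a nonnegative integrand.

Choose increasingly fine finite partitions that generate the σ-field. A superscript $\ell$ on a function of $x$ denotes its $\mu$-average over the cell of the $\ell$-th partition containing $x$. By martingale convergence, Fubini's theorem and bounded convergence, for almost every $x$ and all $t$,

$$f_i^\ell(x)\to f_i(x),\qquad R_\ell(x,t):=\mathbb E\prod_i\big(t+k_i^\ell(x|W)\big)\to R(x,t). \tag{18}$$

Quantize every component by the $\ell$-th partition. Use the *diagonal plan*, which gives all components the same cell $B$ and the same number $t$, distributed as counting times Lebesgue measure. Rescaling $t$ by $\mu(B)$ in each cell gives

$$\Lambda(X)\ge\iint\Big(\log\frac{\prod_i(t+f_i^\ell(x))}{R_\ell(x,t)}\Big)^{+}dt\,\mu(dx).$$

By Fatou's lemma, (17) and (18), we get $\Lambda(X)\ge\sum_iI(X_i;W)$. Therefore

$$C(X)+T(X)\ge\Lambda(X)\ge I(X;W)+T(X)\ge C(X)+T(X),$$

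where the three steps use Theorem 1, (3) and (1). This proves (8).

Now let $U$ attain (1). Each $I(X_i;U)$ is finite, so $X_i$ has a conditional density $q_i(x|U)$ with respect to $\mu$. The function $R_\ell$ depends only on the law of $X$, so it also equals $\mathbb E\prod_i(t+q_i^\ell(x|U))$. Martingale convergence and Fatou's lemma give, for almost every $x$,

$$\mathbb E\prod_i\big(t+q_i(x|U)\big)\le R(x,t). \tag{19}$$

By (3), Lemma 1 and (17),

$$0=I(X;U)-I(X;W)=\iint\Big[\log R(x,t)-\mathbb E\log\prod_i\big(t+q_i(x|U)\big)\Big]dt\,\mu(dx).$$

By (19) and the strict concavity of the logarithm, the integrand is nonnegative, and it vanishes only if the product equals $R(x,t)$ almost surely. So for almost every $x$ and almost every value of $U$, the two polynomials in $t$ coincide. Their zeros coincide as well, which is (7) for $U$. This proves Theorem 2.

For a shuffle, $\sigma$ is balanced with $\mu=\frac1n\sum_jP_j$ and $\lambda_j=dP_j/d\mu$. This gives the first part of Corollary 1.

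For $n=2$, write $\lambda_{1,2}=1\pm s$. An optimal $U$ has densities $1\pm\varepsilon(x,U)s(x)$ with $\varepsilon\in\{\pm1\}$. Computing the symmetrized joint density once from $U$ and once from $\sigma$ gives

$$1-s(x)s(y)\,\mathbb E[\varepsilon(x,U)\varepsilon(y,U)]=1-s(x)s(y)$$

almost everywhere. Hence, almost surely, $\varepsilon(\cdot,U)$ is constant almost everywhere on $\{s\ne0\}$. This is the second part. ∎

### D. Proof of Theorem 4

Let $U$ split $X$, and put $q_i=\mathbb P(X_i=1|U)$. By (13),

$$\mathbb E\prod_i(t+q_i)=t^n\,\mathbb E(1+1/t)^N=\prod_j(t+p_j).$$

Let $J$ be an independent uniform index. Then $q_J$ and $p_J$ have the same mean, and Lemma 1 applied to both gives

$$\mathbb E\sum_iq_i\log q_i-\sum_jp_j\log p_j=\int_0^\infty\Big[\log\mathbb E\prod_i(t+q_i)-\mathbb E\log\prod_i(t+q_i)\Big]dt\ge0 .$$

The same holds for $1-q_i$ and $1-p_j$. Adding the two inequalities gives $H(X|U)\le\sum_jh_b(p_j)$. Equality holds exactly when $(q_i)$ is almost surely a rearrangement of $(p_j)$. For finite alphabets the infimum in (1) is attained, by Carathéodory's theorem and compactness. This proves (14) and its equality condition.

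*Item 1.* An exchangeable law on $\{0,1\}^n$ is determined by the law of $N$. It therefore coincides with the uniform shuffle of the laws $\mathrm{Bern}(p_j)$.

*Item 2.* Consider the map that sends $p=(p_j)$ and the law of $\sigma$ to the law of the shuffle. By the submersion theorem, it suffices to show that its differential at $p$ and the uniform law is onto the tangent space of the probability simplex.

Suppose that a function on $\{0,1\}^n$ annihilates the image of the differential, and let $F$ be its multiaffine extension. We must show that $F$ is constant. Varying the law of $\sigma$ shows that $F$ takes a single value on all rearrangements of $p$. Write

$$F(z_1,z_2,z_3,\dots)-F(z_2,z_1,z_3,\dots)=(z_1-z_2)\,G(z_3,\dots,z_n).$$

Then $G$ is multiaffine and vanishes on every tuple of distinct elements of $\{p_j\}$. When all but the last argument are fixed, at least two values remain for the last one. Both coefficients in that variable therefore vanish, and induction gives $G=0$.

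The same argument applies to every transposition, so $F$ is symmetric. Thus $F=\sum_kc_ke_k$, where $e_k$ are the elementary symmetric polynomials. Varying $p$ now gives $\nabla F(p)=0$. The Jacobian determinant of $(e_1,\dots,e_n)$ is $\pm\prod_{i<j}(p_i-p_j)\ne0$, so $F$ is constant.

*Item 3.* The hypothesis is $P_{00}P_{11}\le P_{01}P_{10}$. It implies $(P_{01}+P_{10})^2\ge4P_{00}P_{11}$, so (13) holds. The numbers $p_1(1-p_2)$ and $p_2(1-p_1)$ have sum $P_{01}+P_{10}$ and product $P_{00}P_{11}\le P_{01}P_{10}$. Hence $P_{01}$ lies between them, and the law is a mixture of the two orders. ∎

## VI. Vector Wyner's Common Information

### A. Dependent Coordinates

Let each $X_i=(X_{i,1},\dots,X_{i,m})$ be a vector, and call $V_k=(X_{1,k},\dots,X_{n,k})$ the $k$-th column. Let $\Lambda_k$ and $T_k$ be the values of $\Lambda$ and $T$ for the conditional law of $V_k$ given the past $V^{k-1}$. We read $(\Lambda_k-T_k)^+$ as $0$ when $T_k=\infty$, and its expectation as a lower integral.

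**Theorem 5.** *For every joint distribution,*

$$C(X)\ge\sum_{k=1}^m\mathbb E(\Lambda_k-T_k)^+. \tag{20}$$

*If all $nm$ entries are conditionally independent given $W$, and $W$ is balanced for each column, then both sides equal $I(X;W)$.*

*Proof.* Let $U$ split $X$. Then $I(X;U)=\sum_kI(V_k;U|V^{k-1})$. Given $U$, the vectors $X_i$ are independent, and they remain so after conditioning on their first $k-1$ entries. So for almost every past, $U$ splits $V_k$ under the conditional law. Theorem 1 gives (20).

Under the additional hypothesis, conditioning on the past changes the law of $W$ but not the channels from $W$ to $V_k$. Thus $W$ remains balanced, and Theorem 2 gives $\mathbb E(\Lambda_k-T_k)^+=I(V_k;W|V^{k-1})$. These terms sum to $I(X;W)$, which is at least $C(X)$. ∎

In particular, let $W\in\{\pm1\}^m$ have any distribution, such as that of a codeword or a Markov chain. If $X^m$ and $Y^m$ are two conditionally independent outputs of the same memoryless symmetric channel, then

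$$C(X^m;Y^m)=I(X^m,Y^m;W).$$

The hidden variable may also be infinite-dimensional. Let $W$ be a jointly measurable random classifier with values $\pm1$. A sample consists of a point $x$, drawn from a fixed law, and the label $W(x)$, flipped with a fixed probability $\eta(x)$. Give each of two parties $m$ samples, all independent given $W$. After the second party's labels are negated, the two densities at any labeled point are $\eta(x)$ and $1-\eta(x)$ in some order. Hence, for every prior, the classifier is an optimal common variable for the two data sets.

### B. The Gaussian Bound as a Consequence

We now derive (2) from (20). We reveal $X$ and $Y$ through many weak Gaussian observations, as in the incremental channel of [14].

First let $(a,b)$ be a bounded random pair. Let $S=a+N$ and $S'=b+N'$, with independent standard Gaussian noises. We claim that

$$\Lambda(S;S')-I(S;S')\ge I(S,S';a,b)-\mathbb E\Big[\tfrac12(a-b)^2+e^{-ab}-1+ab\Big]. \tag{21}$$

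Apply the diagonal plan to $(S,-S')$ with $\mu=\mathcal N(0,1)$. For a cell $B$, put

$$\alpha=\frac{\mathbb P(S\in B)}{\mu(B)},\qquad\beta=\frac{\mathbb P(-S'\in B)}{\mu(B)},\qquad\kappa=\frac{\mathbb P(S\in B,\,-S'\in B)}{\mu(B)^2}.$$

After rescaling $t$ by $\mu(B)$, the inequality $\log z\le z-1$ gives

$$g=\log\frac{(t+\alpha)(t+\beta)}{t^2+(\alpha+\beta)t+\kappa}\ge\log\frac{(t+\alpha)(t+\beta)}{(t+1)^2}-\frac{\alpha+\beta-2}{t+1}-\frac{\kappa-\alpha-\beta+1}{(t+1)^2}.$$

Integrate using (16) and sum over the cells. Quantization does not increase divergence, and $\mu$ is symmetric, so

$$\Lambda(S;S')\ge1-\sum_B\mu(B)\kappa-D(P_S\|\mu)-D(P_{S'}\|\mu).$$

The conditional densities of $S$ and $-S'$ are $e^{ax-a^2/2}$ and $e^{-bx-b^2/2}$. They are bounded in $L^2(\mu)$ and have inner product $e^{-ab}$. Hence $\sum_B\mu(B)\kappa\to\mathbb Ee^{-ab}$ as the partition is refined. The claim (21) now follows from

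$$I(S,S';a,b)=\tfrac12\mathbb E[a^2+b^2]-D(P_S\|\mu)-D(P_{S'}\|\mu)-I(S;S').$$

Next let $X,Y$ be bounded, and put $v=\frac12\operatorname{Var}(X-Y)$. Fix $\tau>0$ and set $\epsilon^2=\tau/m$. For $k\le m$, form $X_k=\epsilon X+N_k$ and $Y_k=\epsilon Y+N_k'$ with fresh noises. Local processing does not increase $C$, so $C(X;Y)\ge C(X^m;Y^m)$.

Given the past, let $d_k$ be the conditional mean of $X-Y$. Shift $X_k$ by $-\epsilon d_k$, and apply (21) with $a=\epsilon(X-d_k)$ and $b=\epsilon Y$. Comparison with the best linear estimator gives

$$\mathbb E(X-Y-d_k)^2\le\frac{2v}{1+(k-1)v\epsilon^2}.$$

By (20) and the chain rule,

$$C(X;Y)\ge J(\tau)-\sum_{k=1}^m\frac{v\epsilon^2}{1+(k-1)v\epsilon^2}-O(m\epsilon^4),$$

where $J(\tau)=I(X,Y;X^m,Y^m)=I(X,Y;\sqrt\tau X+N,\sqrt\tau Y+N')$. Letting $m\to\infty$ gives

$$C(X;Y)\ge J(\tau)-\log(1+v\tau).$$

This extends to all pairs with finite variances, by clipping $X$ and $Y$ and using the lower semicontinuity of mutual information. If the pair has a density, then $J(\tau)\ge h(X,Y)+\log\tau-\log(2\pi e)$. Letting $\tau\to\infty$ yields $C(X;Y)\ge h(X,Y)-\log(2\pi ev)$. For unit variances, after changing the sign of $Y$ if necessary, $v=1-|\rho|$, and this is (2).

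Our results do not give exact values for the Laplace example of [9], or for its Example 2 with correlated noises and $r<1$. They also do not address the relaxed common information. These questions are left for future work.

## Appendix A: Proof of Proposition 1

Sufficiency follows from Corollary 1. For necessity, first let a finite-valued $W$ be optimal for a finite pair with strictly positive conditional laws $K_w$ and $L_w$. Take two values $w,w'$ with probabilities $\pi,\pi'>0$. For small $\epsilon$ of either sign, the identity

$$\pi K_w\otimes L_w+\pi'K_{w'}\otimes L_{w'}=(\pi K_w+\epsilon K_{w'})\otimes L_w+K_{w'}\otimes(\pi'L_{w'}-\epsilon L_w)$$

defines another splitting variable $U_\epsilon$. The derivative of $H(X,Y|U_\epsilon)$ at $\epsilon=0$ is

$$\big[H(K_{w'})+D(K_{w'}\|K_w)+H(L_w)\big]-\big[H(K_{w'})+H(L_w)+D(L_w\|L_{w'})\big].$$

It must vanish, so

$$D(K_{w'}\|K_w)=D(L_w\|L_{w'}). \tag{22}$$

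Now let $(a,b)\ne(a',b')$ lie in the support of $(W_1,W_2)$. By (22), every strictly positive finite channel $K$ satisfies $D(K_{a'}\|K_a)=D(K_b\|K_{b'})$.

Choose strictly positive laws $P,Q$ with $D(P\|Q)\ne D(Q\|P)$. Let the channel send one letter $c$ to $P$ and all other letters to $Q$. If $a=a'$, then $b\ne b'$, and the choice $c=b$ gives a contradiction. So $a\ne a'$. The choice $c=a$ then forces $b'=a$, and the choice $c=a'$ forces $b=a'$. Hence $(a',b')=(b,a)$. ∎

## Appendix B: Proof of Theorem 3

The left inequality follows from (1). For the right one, first take finite alphabets. Put $\psi(s)=\log\mathbb Ee^{sW}-s\,\mathbb EW$. Since $\psi(0)=\psi'(0)=0$ and $0\le\psi''\le\frac14$, we have $0\le\psi(s)\le s^2/8$. Define

$$a(x,t)=\log\frac{t+K_1(x)}{t+K_0(x)},\qquad b(y,t)=\log\frac{t+L_1(y)}{t+L_0(y)}.$$

By (4), $g=\psi(a)+\psi(b)-\psi(a+b)$. By Lemma 1, the integrals of $\psi(a)$ and $\psi(b)$ against counting times Lebesgue measure are $I(X;W)$ and $I(Y;W)$.

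For $s>0$, the set $\{a>s\}$ has measure

$$\sum_x\frac{(K_1(x)-e^sK_0(x))^+}{e^s-1}=\max_A\frac{K_1(A)-e^sK_0(A)}{e^s-1}.$$

This is also the Lebesgue measure of $\{t:\xi_{K_1,K_0}(t)>s\}$. Hence $a$, restricted to $\{a>0\}$, has the same distribution as the positive function $\xi_{K_1,K_0}$ on $(0,\infty)$. Likewise, $-b$ on $\{b<0\}$ has the same distribution as $\xi_{L_0,L_1}$.

By disintegration, we can couple $\{a>0\}$ with $\{b<0\}$ so that $(a,b)$ is distributed as $(\xi_{K_1,K_0},-\xi_{L_0,L_1})$. In the same way, couple $\{a<0\}$ with $\{b>0\}$ so that $(a,b)$ is distributed as $(-\xi_{K_0,K_1},\xi_{L_1,L_0})$. The sum $\Pi$ of the two couplings is a plan, and

$$\Lambda(X;Y)\ge I(X;W)+I(Y;W)-\frac18\int(a+b)^2\,d\Pi .$$

Theorem 1 and (3) now give (12).

For general alphabets, apply this inequality along increasingly fine generating partitions. The mutual informations converge. Each function $\xi$ converges pointwise and is dominated by $\log(1+1/t)$, which is square integrable on $(0,\infty)$. Dominated convergence completes the proof. ∎
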